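# Limits of Scenario Selection for Harmonized SAA and DRO with Many Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonizing optimization (HO) reduces $N$ scenarios to $M$ by drawing $M$ at random and mixing their average cost with a moment-based worst case. We study how much a better selection can add. The setting is lot sizing with $m$ stores, independent and identically distributed demands with a density bounded above and below on an interval, and $\log N=O(m)$. Regret is measured per store, without transshipment, and is averaged over storage costs drawn after the reduction. Let $\Lambda=1+(M/m)\log(eN/M)$. Random selection with the best fixed mixing weight has expected regret of order $1/M$. With high probability, no choice of scenarios, probabilities and mixing weight beats order $1/(M\Lambda)$, and this order is attained when $M\le N^{1/3}$. Euclidean Wasserstein reduction, whether exact, by local search or by forward selection, moves in the opposite direction. For $M\le N/2$, its expected regret is at least of order $\Lambda/M$, even with the best mixing weight. We identify its asymptotic bias exactly. The bias stops decreasing once $M$ passes a power of $N$ below one, and it decreases again only when $M$ is comparable to $N$.

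## 1. Introduction

The size of a sample average approximation (SAA) model grows with its number of scenarios, so large scenario sets are often reduced before optimization. The standard approach keeps the subset closest to the original distribution in Wasserstein distance (Dupačová et al. 2003). The subset is usually found by forward selection (Heitsch and Römisch 2003) or local search (Rujeerapaiboon et al. 2022).

Jin et al. (2025) propose a different approach. They keep a random subset and combine its SAA objective with a moment-based distributionally robust optimization (DRO) objective. Such mixtures are also studied by Tsang and Shehadeh (2024).

In the lot-sizing experiments of Jin et al., HO is far more accurate than Wasserstein local search. Their tables also show that local search loses to plain random selection when the original sample is large. With 50 retained scenarios and $N=100,500,1000$, its errors are 9.31%, 36.57% and 38.05%. Those of random selection are 11.05%, 9.87% and 7.90%.

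These findings raise two questions. How far can HO be improved by choosing its scenarios deliberately? And why does the standard deliberate choice do harm? We answer both for $m$ independent demands with a common density bounded above and below on an interval, when $\log N=O(m)$. Statements about regret refer to the model without transshipment, averaged over storage costs. Put
$$\Lambda=1+\frac Mm\log\frac{eN}{M}.$$
Our contributions are the following.

(i) We prove a regret lower bound of order $1/(M\Lambda)$. With high probability it holds simultaneously for all subsets, probabilities and mixing weights. A data-driven selection attains it when $M\le N^{1/3}$. In that range, $\Lambda$ is the order of the largest possible gain over random selection.

(ii) We show that Euclidean Wasserstein selection loses at least a factor of the same order. If $M/N$ stays away from one, its expected regret is at least of order $1/M+(\log N)/m$, and no mixing weight repairs this.

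(iii) We find the leading bias of Wasserstein selection when $\log N=o(m)$ and $M\to\infty$. It is the same for all $M$ between $N^{4/(\kappa+3)}$ and $o(N)$, where $\kappa$ is the kurtosis of demand.

(iv) When $N$ and $M$ grow exponentially in $m$ and $M=o(N)$, we show that Wasserstein selection asymptotically replaces the true demand law by a specific wrong one. This holds for every transshipment network with bounded penalties.

Three lines of earlier work are close to ours. *First*, Rujeerapaiboon et al. (2022) bound the Wasserstein distance achievable by reduction, including for a fixed Gaussian sample size in high dimension. Their bounds concern the distance, whereas we determine what the minimizers do to decisions. Loss of variance under Wasserstein-type methods has been reported by Löhndorf (2016) and Ziel (2021).

*Second*, in high dimension a few central points are the nearest neighbors of many others (Newman et al. 1983, Radovanović et al. 2010). This "hubness" is the mechanism behind (iii) and (iv).

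*Third*, our limit problem has two entropy constraints. With only the first, it is Shannon's distortion-rate problem. With only the second, it describes coding with a mismatched random codebook, where the preferred codewords are known to be atypical (Zamir and Rose 2001, Kontoyiannis and Zamir 2006). Here both constraints act together, and the retained points are optimized on the sample from which they are drawn.

Section 2 presents the models. Section 3 treats optimal selection, and Section 4 treats Wasserstein selection. Section 5 specializes to uniform demands, and Section 6 concludes. The Appendix contains the notation and all proofs.

## 2. Existing Models

We use the lot-sizing model of Jin et al. (2025, Section 5.2), with demands scaled to $[0,1]$. An allocation $\mathbf x\in[0,1]^m$ incurs the storage cost $\mathbf a^\top\mathbf x$ and the recourse cost
$$f(\mathbf x,\boldsymbol\xi)=\min_{0\le y_{ij}\le Y_{ij},\ \mathbf z\ge0}\Big\{\sum_{i,j}b_{ij}y_{ij}+\sum_ic_iz_i\ \Big|\ \sum_j(y_{ji}-y_{ij})+z_i\ge\xi_i-x_i\ \ \forall i\Big\}.$$
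The following assumption holds throughout.

**Assumption 1.** The scenarios $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$ are independent with product law $\nu^m$. The law $\nu$ has a density on $[0,1]$ lying between constants $0<\underline d\le\overline d<\infty$.

Let $F$, $\mu$, $\sigma^2$, $\kappa$ and $\delta$ be the distribution function, mean, variance, kurtosis and mean absolute deviation of $\nu$. Let $\mathbb P_0$ be the empirical distribution. A *reduced distribution* $\tilde{\mathbb P}$ is any distribution on at most $M$ of the scenarios, where $1\le M\le N$. For $\lambda\in[0,1]$, the HO model is
$$\min_{\mathbf x\in[0,1]^m}\Big\{\mathbf a^\top\mathbf x+(1-\lambda)\,\mathbb E_{\tilde{\mathbb P}}f(\mathbf x,\boldsymbol\xi)+\lambda\max_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}f(\mathbf x,\boldsymbol\xi)\Big\}.\tag{HO}$$
The set $\mathcal D$ contains the laws on $[0,1]^m$ whose coordinates have mean $\mu$ and mean absolute deviation at most $\delta$. We thus give HO the true moments, which Jin et al. estimate from the sample.

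**Definition 1 (Regret).** Set $Y_{ij}=0$ and $c_i=1$. After $\tilde{\mathbb P}$ and $\lambda$ are fixed, draw the $a_i$ independently and uniformly from $(0,1)$. Then $\operatorname{Reg}(\tilde{\mathbb P},\lambda)$ is the excess of the true expected cost of the HO solution over the true optimum, divided by $m$ and averaged over $\mathbf a$.

This criterion asks one reduction to serve all service levels. Let $\tilde F_i$ be the $i$th marginal distribution function of $\tilde{\mathbb P}$. Let $G$ be the distribution function with mass $\delta/(2\mu)$ at $0$, mass $\delta/(2-2\mu)$ at $1$, and the remaining mass, which is positive, at $\mu$. For functions, $\|\cdot\|$ is the norm of $L^2[0,1]$.

**Proposition 1.** *We have*
$$\operatorname{Reg}(\tilde{\mathbb P},\lambda)=\frac1{2m}\sum_{i=1}^m\big\|(1-\lambda)\tilde F_i+\lambda G-F\big\|^2.\tag{1}$$
*If $\tilde{\mathbb P}$ is uniform on $M$ randomly chosen scenarios and $\lambda$ is fixed, then*
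$$\mathbb E\operatorname{Reg}(\tilde{\mathbb P},\lambda)=\frac{(1-\lambda)^2A}{2M}+\frac{\lambda^2B}2,\qquad A=\int_0^1F(1-F),\quad B=\|G-F\|^2.$$

This elementary formula is our benchmark. The best weight is $A/(A+MB)$, and it gives regret of order $1/M$. The weight $1-\sqrt{M/N}$ used by Jin et al. gives regret tending to $B/2$ when $M/N\to0$.

Next, fix $l\ge1$ and let $W_l$ be the type-$l$ Wasserstein distance for the Euclidean norm. For an index set $S$, let $s(j)\in S$ index the retained scenario nearest to $\boldsymbol\xi^j$. Among distributions on the retained scenarios,
$$\mathbb P_S=\frac1N\sum_{j=1}^N\delta_{\boldsymbol\xi^{s(j)}}$$
is closest to $\mathbb P_0$ (Dupačová et al. 2003, Theorem 2).

**Definition 2 (Wasserstein selection).** A set $S$ of size $M$, chosen measurably from the sample, is a *Wasserstein selection* if either of the following holds.

(a) No exchange of one retained scenario for one dropped scenario lowers $W_l(\mathbb P_0,\mathbb P_S)$.

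(b) It is built by adding, one at a time, the scenario that minimizes this distance.

Case (a) includes every global minimizer and every output of completed local search. Case (b) is forward selection.

## 3. Optimal Selection

Let $\hat F_i$ be the $i$th marginal distribution function of $\mathbb P_0$. By *marginal matching* we mean minimizing $\sum_i\|\tilde F_i-\hat F_i\|^2$ over uniform distributions on at most $M$ scenarios. This is a coordinatewise version of the energy-distance criterion of Ziel (2021).

**Theorem 1.** *Fix $\bar\rho<\infty$ and suppose $\log N\le\bar\rho m$. There are constants $c,C>0$, depending only on $\nu$ and $\bar\rho$, such that the following hold.*

*(i) With probability at least $1-e^{-m}$, every reduced distribution $\tilde{\mathbb P}$ and every $\lambda\in[0,1]$ satisfy*
$$\operatorname{Reg}(\tilde{\mathbb P},\lambda)\ge\frac c{M\Lambda}.$$

*(ii) If $M\le N^{1/3}$, marginal matching satisfies*
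$$\mathbb E\operatorname{Reg}(\tilde{\mathbb P},0)\le\frac C{M\Lambda}.$$

The lower bound applies even to a decision-maker who knows $\nu$. The upper bound uses neither the DRO term nor unequal probabilities, so neither improves the optimal order in this range. We make no claim that marginal matching can be solved efficiently.

The factor $\Lambda$ has a simple origin. Choosing a subset supplies about $M\log(eN/M)$ nats of freedom, which $m$ stores must share. Dividing the sampling error of one store by $L$ costs about $L$ nats. In particular, random selection is optimal up to a constant whenever $M\log(eN/M)=O(m)$.

## 4. Wasserstein Selection

Wasserstein selection spends this freedom on scenarios that are close to many others. To describe the consequences, we consider sequences of instances.

**Assumption 2.** We have $m,N,M\to\infty$, with
$$\frac MN\to p<1,\qquad\frac{\log M}{\log N}\to\gamma,\qquad\epsilon^2:=\frac{\log N}m\to\rho<\infty.$$

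Throughout this section, $S$ is any Wasserstein selection. Let $\bar\nu$ be the expectation of the average of the $m$ marginals of $\mathbb P_S$. For a random subset with equal probabilities, this expectation would be exactly $\nu$.

### 4.1 Subexponential Sample Sizes

Put $z(t)=(t-\mu)/\sigma$ and $h=(z^2-1)/\sqrt{\kappa-1}$.

**Theorem 2.** *Suppose Assumption 2 holds with $\rho=0$, and let $\gamma_*=\min\{\gamma,4/(\kappa+3)\}$. Then, in total variation,*
$$\bar\nu=\Big(1-(1-p)\sqrt{2(1-\gamma_*)}\;\epsilon\,h\Big)\nu+o(\epsilon).$$
*In particular,*
$$\frac1{\sigma^2}\int(t-\mu)^2\,d\bar\nu=1-(1-p+o(1))\sqrt{\frac{2(\kappa-1)(1-\gamma_*)\log N}{m}}.\tag{2}$$

Below the threshold $M=N^{4/(\kappa+3)}$, the bias is proportional to $\sqrt{\log(N/M)/m}$, so a larger original sample makes it worse. Above the threshold, the leading bias is frozen. Retaining $N/\log N$ scenarios leaves it the same as retaining $N^{4/(\kappa+3)}$.

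### 4.2 Exponential Sample Sizes

For a law $\pi$ on $[0,1]^2$ with marginals $\pi_1,\pi_2$, define
$$\mathcal I(\pi)=\operatorname{KL}(\pi\,\|\,\nu\otimes\pi_2),\qquad\mathcal K(\pi)=\operatorname{KL}(\pi\,\|\,\nu^2)=\mathcal I(\pi)+\operatorname{KL}(\pi_2\|\nu).$$
With $R=\gamma\rho$, the limit problem is
$$D=\min_\pi\Big\{\int(u-v)^2\,d\pi\ \Big|\ \pi_1=\nu,\ \ \mathcal I(\pi)\le R,\ \ \mathcal K(\pi)\le\rho\Big\}.\tag{3}$$
The bound on $\mathcal I$ reflects that only $M$ scenarios are kept. The bound on $\mathcal K$ reflects that they must occur among $N$ random draws. For $\beta\ge0$, let
$$\pi^\beta(du,dv)=\frac{e^{-\beta(u-v)^2}}{\int e^{-\beta(u-t)^2}\nu(dt)}\,\nu(du)\,\nu(dv).$$

**Proposition 2.** *Let $\rho>0$ and $0\le R\le\rho$. There is $\beta>0$ with $\mathcal K(\pi^\beta)=\rho$, and $R_c:=\mathcal I(\pi^\beta)$ lies in $(0,\rho)$. Problem (3) has a unique minimizer $\pi^*$. It satisfies $\mathcal K(\pi^*)=\rho$ and $\mathcal I(\pi^*)=\min\{R,R_c\}$, and it equals $\pi^\beta$ whenever $R\ge R_c$. Its second marginal $\nu^*$ therefore satisfies*
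$$\operatorname{KL}(\nu^*\|\nu)=\rho-\min\{R,R_c\}>0.$$

**Theorem 3.** *Suppose Assumption 2 holds with $\rho>0$.*

*(i) We have $\bar\nu\to p\nu+(1-p)\nu^*$ weakly, and $W_l(\mathbb P_0,\mathbb P_S)/\sqrt m\to(1-p)^{1/l}\sqrt D$ in probability.*

*(ii) Suppose also $\gamma>0$. Let $f_m$ be any functions on $[0,1]^m\times[0,1]^m$ that are 1-Lipschitz in each argument for the $\ell_1$ norm. Then*
$$\frac1m\,\mathbb E\sup_{\mathbf x}\Big|\mathbb E_{\mathbb P_S}f_m(\mathbf x,\cdot)-p\,\mathbb E_{\nu^m}f_m(\mathbf x,\cdot)-(1-p)\,\mathbb E_{(\nu^*)^m}f_m(\mathbf x,\cdot)\Big|\to0.$$

Part (ii) covers the recourse cost of every network with penalties $0\le c_i\le1$, because the shortage variables can absorb any change in $\boldsymbol\xi-\mathbf x$. When $M=o(N)$, the reduced model thus behaves as if demands were independent with law $\nu^*$. The freezing threshold is now $M=N^{R_c/\rho}$.

### 4.3 Consequences for HO

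One might hope that the conservatism of the DRO term cancels this bias. It does not, even if $\lambda$ is chosen with knowledge of both the sample and $\nu$.

**Theorem 4.** *(i) Fix $\bar\rho<\infty$ and $\bar p<1$. There is $c>0$, depending only on $\nu,l,\bar\rho,\bar p$, such that every Wasserstein selection with $\log N\le\bar\rho m$ and $M\le\bar pN$ satisfies*
$$\mathbb E\min_{\lambda\in[0,1]}\operatorname{Reg}(\mathbb P_S,\lambda)\ \ge\ c\Big(\frac1M+\frac{\log N}m\Big)\ \ge\ \frac{c\,\Lambda}{3M}.$$

*(ii) Suppose Assumption 2 holds with $\rho,\gamma>0$, and let $F^*$ be the distribution function of $\nu^*$. Then, in probability and uniformly in $\lambda$,*
$$\operatorname{Reg}(\mathbb P_S,\lambda)\to\tfrac12\big\|(1-\lambda)(1-p)(F^*-F)+\lambda(G-F)\big\|^2.$$

For example, take $N=2^m$ and retain the Wasserstein-optimal half of the scenarios. By Proposition 1, a fixed number of random scenarios, independent of $m$, has smaller expected regret.

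## 5. Uniform Demands

For uniform $\nu$ we have $A=1/6$, $B=1/48$ and $\kappa=9/5$. With random selection, the best weight is $8/(M+8)$ and the expected regret is $1/(12(M+8))$. The DRO term is therefore worth exactly eight additional scenarios.

The threshold in Theorem 2 is $M=N^{5/6}$. At $m=30$, $M=50$ and $N=100,500,1000$, the leading term in (2) gives second-moment losses of about 10%, 32% and 38%. This has the same trend as the errors quoted in Section 1.

The comparison is only qualitative. Those errors measure cost rather than variance, and they come from nonidentical stores with transshipment. The reported times also suggest that local search was stopped early at the two larger sample sizes.

## 6. Conclusion

In the independent-demand model studied here, deliberate selection can improve the regret of HO by a factor of order $\Lambda$ when $M\le N^{1/3}$, and never by more. Wasserstein selection loses at least a factor of that order when $M/N$ stays away from one. Its bias comes from the objective itself, since exact minimizers share it with the two standard heuristics.

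Three questions remain open. We do not know whether Theorem 1(i) is sharp for $M>N^{1/3}$, or whether its rate can be attained in polynomial time. For $\log N=o(m)$, we have found the leading bias of Wasserstein selection but only a lower bound on its regret.

## Appendix A: Notations

Logarithms are natural. The constants $c,C$ may change from line to line and do not depend on $m,N,M$.

We use the standard properties of relative entropy $\operatorname{KL}$. It is jointly convex and weakly lower semicontinuous, and it is strictly convex in its first argument where finite. It obeys the chain rule and Pinsker's inequality. Relative to a product law, it is at least the sum of the relative entropies of the marginals (superadditivity). For bounded $\psi$,
$$\int\psi\,dP\le\operatorname{KL}(P\|Q)+\log\int e^\psi\,dQ.\tag{4}$$

The *store average* of $k$ random vectors in $[0,1]^m$ is the joint law of their $i$th coordinates, for an independent uniform store $i$. If the vectors have joint density at most $\Gamma$ relative to $\nu^{km}$, superadditivity and convexity show that their store average $\tau$ satisfies
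$$\operatorname{KL}(\tau\|\nu^k)\le(\log\Gamma)/m.\tag{5}$$

We also use two published results.

* **Density bound** (Rudelson and Vershynin 2015, from results of Rogozin and Ball). If independent real variables $X_k$ have densities at most $b$, then $\sum_kw_kX_k$ has density at most $\sqrt2\,b/(\sum_kw_k^2)^{1/2}$.
* **Coupling inequality** (Marton 1986). If $Q$ is a product law with $n$ factors, any law $P$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{n\operatorname{KL}(P\|Q)}$.

## Appendix B: Supplement to Section 2

### B.1 Proof of Proposition 1

Here $f=\sum_i(\xi_i-x_i)_+$. Among laws on $[0,1]$ with mean $\mu$ and mean absolute deviation at most $\delta$, the law $G$ maximizes the expectation of every convex function (Ben-Tal and Hochman 1972). At store $i$, HO therefore chooses an $\alpha$-quantile $x$ of
$$H_i=(1-\lambda)\tilde F_i+\lambda G,\qquad\alpha=1-a_i.$$

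The excess cost is $\int_{F^{-1}(\alpha)}^x(F(t)-\alpha)\,dt$. For almost every $\alpha$, this is the integral of $|F(t)-\alpha|$ over those $t$ for which $\alpha$ lies between $F(t)$ and $H_i(t)$. Integrating over $\alpha$ gives $\frac12\|H_i-F\|^2$, which proves (1). This identity is familiar from scoring rules (Gneiting and Ranjan 2011).

For a random subset, $\tilde F_i(t)$ has mean $F(t)$ and variance $F(t)(1-F(t))/M$. The second formula follows. ∎

## Appendix C: Supplement to Section 3

Note that $\Lambda\le(2+\bar\rho)M$.

### C.1 Proof of Theorem 1(i)

Let $L=\lceil4\Lambda\rceil$. Divide $[0,1]$ into $L$ equal bins, and discard the bin, if any, whose interior contains $\mu$. On each remaining bin $I$, let $\tau_I$ be the symmetric tent function of height one. Write $w_k=(1-\lambda)\tilde{\mathbb P}(\{\boldsymbol\xi^k\})$. Since $\tau_I$ vanishes at the atoms of $G$,
$$Z_{iI}:=\int\tau_I\,d(H_i-F)=\sum_kw_k\tau_I(\xi_i^k)-\int\tau_I\,d\nu.$$
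Integration by parts and Cauchy–Schwarz give $Z_{iI}^2\le4L\int_I(H_i-F)^2$. Hence
$$\Sigma(\mathbf w):=\sum_{i,I}Z_{iI}^2\le8Lm\operatorname{Reg}(\tilde{\mathbb P},\lambda).\tag{6}$$

*Fixed weights.* Fix $M$ indices and nonnegative weights on them. Condition on the bins containing all their coordinates. The $Z_{iI}$ are then independent. At each store, at most $L/4$ bins contain more than $4M/L$ points. So at least $L/2$ undiscarded bins contain at most $4M/L$ points. Consider one of them, and note that $\int\tau_I\,d\nu\ge\underline d/(2L)$.

If its points have total weight below $\underline d/(4L)$, then $|Z_{iI}|\ge\underline d/(4L)$. As $L\le CM$, this gives $MLZ_{iI}^2\ge c$.

Otherwise, their squared weights sum to at least $\underline d^2/(64ML)$. For each of these points, $\tau_I(\xi_i^k)$ has conditional density at most $\overline d/\underline d$. By the density bound, $\sqrt{ML}\,Z_{iI}$ has density at most $C$.

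In both cases, the conditional expectation of $e^{-MLZ_{iI}^2/\eta}$ is at most $C\sqrt\eta$ for $\eta\in(0,1)$. For small $\eta$, Markov's inequality gives
$$\Pr\{\Sigma(\mathbf w)\le2\eta m/M\}\le e^{2mL}(C\sqrt\eta)^{mL/2}\le(C'\eta)^{mL/4}.\tag{7}$$

*All weights.* Let $T=\lceil M/\sqrt\eta\rceil$. Consider nonnegative weight vectors supported on at most $M$ indices, with entries in $\mathbb Z/T$ and sum at most $1+M/T$. Since $mL/4\ge m+M\log(eN/M)$, their number is at most
$$\binom NM\binom{T+2M}M\le\Big(\frac{eN}M\Big)^M\Big(\frac{4e}{\sqrt\eta}\Big)^M\le\Big(\frac{4e^2}{\sqrt\eta}\Big)^{mL/4}.$$
Fix $\eta$ small enough. By (7), with probability at least $1-e^{-m}$, all these vectors satisfy $\Sigma>2\eta m/M$.

Now take any $\mathbf w$ arising from a reduced distribution. Round its entries independently and without bias to adjacent multiples of $1/T$. The result belongs to the family just counted. Each coordinate of a scenario meets at most one tent, so the expected value of $\Sigma$ after rounding is at most
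$$\Sigma(\mathbf w)+mM/T^2\le\Sigma(\mathbf w)+\eta m/M.$$
Thus $\Sigma(\mathbf w)\ge\eta m/M$, and (6) gives $\operatorname{Reg}\ge\eta/(8ML)$. ∎

### C.2 Proof of Theorem 1(ii)

We first construct evenly spread points whose law is not too far from independence.

**Lemma 1.** *Let $L$ and $M$ be powers of two with $2\le L\le M/256$. There is a law of $M$ labeled points in $[0,1]$ with the following properties, where $C_0$ is an absolute constant.*

*(a) Their empirical distribution function $\tilde F$ satisfies $\mathbb E\int_0^1(\tilde F(t)-t)^2dt\le10/(ML)$.*

*(b) Any $r$ of the points have joint density at most $e^{C_0rL/M}$.*

*Proof.* Write $L=2^{j_0}$ and $b_j=\lceil\sqrt{M2^j}/L\rceil$. For $j=0,\dots,j_0-1$, treat the dyadic intervals of length $2^{-j}$ independently. If an interval holds $n$ points, send them left or right by fair coins, conditioned on the left count lying in a most probable window of $b_j$ consecutive integers. After the last level, place the points independently and uniformly in their intervals.

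*Property (a).* The levels with $b_j=1$ come first, and they split exactly in half. At the other levels, the left count differs from $n/2$ by at most $b_j/2\le\sqrt{M2^j}/L$. The value of $M(\tilde F(t)-t)$ at a midpoint is the average of its endpoint values plus this deviation. Summing over levels, its absolute value at multiples of $1/L$ is at most $3\sqrt{M/L}$. In particular, every level-$j$ count, for $j\le j_0$, satisfies
$$\tfrac12M2^{-j}\le n\le\tfrac32M2^{-j}.\tag{8}$$
Inside a final interval, the conditional mean of $M(\tilde F(t)-t)$ interpolates its endpoint values, and its conditional variance is at most $M/L$. This proves (a).

*Property (b).* Fix a window size $b$. Let $p_k$ be the mass function of $\operatorname{Bin}(k,1/2)$, and let $q_k$ be the largest mass of a window. It is attained by a window $[s,t]$ with $s+t\in\{k,k+1\}$. Adding a coin gives
$$q_{k+1}\ge q_k-\tfrac12\big(p_k(t)-p_k(s-1)\big).$$
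If $s+t=k+1$, the bracket vanishes by symmetry. If $s+t=k$, it equals
$$p_k(t)-p_k(t+1)=\frac{b\,p_k(t)}{t+1}\le\frac{2q_k}{k+2}.$$
Thus $q_{k+1}\ge q_k(k+1)/(k+2)$, and so $q_{n-r'}/q_n\le(n+1)/(n-r'+1)$.

For $r'\le n/2$, this ratio is at most $e^{2r'/n}$. For $r'>n/2$, Chebyshev's inequality and (8) give, at level $j$,
$$q_{n-r'}/q_n\le1/q_n\le C(1+\sqrt n/b_j)\le C2^{j_0-j}.$$
In both cases, the ratio is at most $\exp(C(j_0-j)2^jr'/M)$.

Given all earlier levels, $r'$ marked points in one interval take prescribed sides with probability at most $2^{-r'}q_{n-r'}/q_n$. Multiplying over intervals and levels, the joint density of $r$ marked points is at most
$$\exp\Big(\frac{Cr}M\sum_{j<j_0}(j_0-j)2^j\Big)\le e^{C_0rL/M}.\qquad∎$$

We now show that the sample contains a good subset, using a second-moment argument of soft-covering type (cf. Cuff 2013). Applying $F$ to every coordinate changes the norms $\|\tilde F_i-F\|$ by bounded factors, so for this step we may take $\nu$ uniform. We may also round $M$ down to a power of two.

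Let $K=\lfloor N/(6M)\rfloor$. Let $L$ be the largest power of two with
$$2\le L\le M/256,\qquad e^{C_0mL/M}\le K^{1/4}.$$
For large $N$ we have $\log K\ge\frac12\log N$. If $N$ is bounded or no such $L$ exists, then $\Lambda$ is bounded and a random subset suffices. Otherwise $L\ge c\Lambda$.

Apply Lemma 1 independently at each store. This gives a density $w$ on $M$-tuples of scenarios whose $r$-scenario marginals are at most $K^{r/4}$. Take $M$ disjoint groups of $K$ sampled scenarios. Let $Z$ be the average of $w$ over the $K^M$ ways of choosing one scenario from each group, so that $\mathbb EZ=1$.

If two choices agree in exactly $r$ groups, the expected product of their values of $w$ is the integral of the squared marginal density on those groups. This is at most $K^{r/4}$. Two independent uniform choices agree in each group with probability $1/K$. Hence, using $M\le N^{1/3}$,
$$\operatorname{Var}Z\le(1+K^{-3/4})^M-1\le CN^{-1/6}.$$

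Let $\Omega\le1$ be the least regret among these choices, with equal probabilities and $\lambda=0$. Lemma 1(a) and (1) give $\mathbb E[Z\Omega]\le5/(ML)$. Repeat the construction on six disjoint batches, indexed by $t$. Then
$$\min_t\Omega_t\le2\sum_tZ_t\Omega_t+\mathbf 1\{Z_t<1/2\text{ for all }t\}.$$
By independence and Chebyshev's inequality, the expectation is at most $60/(ML)+C/N$.

Finally, $\mathbb E\|\hat F_i-F\|^2\le1/N$. By the triangle inequality, marginal matching has expected regret at most $C/(M\Lambda)+C/N$. The proof is complete because $1/N\le1/M^2\le C/(M\Lambda)$. ∎

## Appendix D: Supplement to Section 4

### D.1 Two Lemmas

Assumption 2 holds in this subsection. Put $n=N-M$ and $\Delta(\mathbf u,\mathbf v)=\frac1m\sum_i(u_i-v_i)^2$. Given the sample, draw $J$ uniformly from the dropped indices, and set
$$\mathbf U=\boldsymbol\xi^J,\qquad\mathbf V=\boldsymbol\xi^{s(J)}.$$
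Let $\pi$ be the store average of $(\mathbf U,\mathbf V)$, taken unconditionally. By the definition of $\mathbb P_S$,
$$\mathbb P_S=\mathbb P_0+\frac nN\,\mathbb E[\delta_{\mathbf V}-\delta_{\mathbf U}\mid\text{sample}],\qquad\bar\nu=\nu+\frac nN(\pi_2-\pi_1).\tag{9}$$

The first lemma limits what any selection can do.

**Lemma 2.** *The pair $(\mathbf U,\mathbf V)$ has density $O(N)$ relative to $\nu^{2m}$. Moreover,*
$$m\mathcal K(\pi)\le\log N+O(1),\qquad m\mathcal I(\pi)\le\log M+O(1),\qquad m\operatorname{KL}(\pi_1\|\nu)=O(1).$$

*Proof.* For any measurable set $E$,
$$\Pr\{(\mathbf U,\mathbf V)\in E\}\le\frac1n\sum_{j\ne k}\Pr\{(\boldsymbol\xi^j,\boldsymbol\xi^k)\in E\}\le\frac{N^2}n\,\nu^{2m}(E).$$
This proves the density claim and, by (5), the first inequality.

Let $\mathcal L$ be the list of retained scenarios in index order. The list $\mathcal L$ followed by the dropped scenarios has density at most $\binom NM\le(eN/n)^n$ relative to $\nu^{Nm}$. The chain rule, superadditivity over dropped scenarios and convexity give
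$$\mathbb E\operatorname{KL}\big(\operatorname{law}(\mathbf U\mid\mathcal L)\,\|\,\nu^m\big)\le\log(eN/n)=O(1).$$
This implies the third inequality.

Conditioning also on the position of $\mathbf V$ in $\mathcal L$ adds a conditional mutual information of at most $\log M$. The list and the position determine $\mathbf V$, so convexity gives
$$\mathbb E\operatorname{KL}\big(\operatorname{law}(\mathbf U\mid\mathbf V)\,\|\,\nu^m\big)\le\log M+O(1).$$
By superadditivity and convexity, the left side is at least $\sum_i\mathcal I(\operatorname{law}(U_i,V_i))\ge m\mathcal I(\pi)$. ∎

The second lemma shows that a Wasserstein selection does as well as any coupling within these limits. It combines random coding with an exchange argument in the manner of Arya et al. (2004).

**Lemma 3.** *Let $\pi'$, which may depend on $m$, have first marginal $\nu$ and density $r$ relative to $\nu^2$. Let $q$ be the density of $\pi_2'$ relative to $\nu$, and write $r_m,q_m$ for the products of these densities over stores. Suppose that*
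$$r_m/N\to0,\qquad r_m/(Mq_m)\to0\qquad\text{in probability under }(\pi')^m,$$
*and that $D':=\int(u-v)^2d\pi'=2\sigma^2+O(\epsilon)$. Then $\mathbb E\big(\Delta(\mathbf U,\mathbf V)-D'\big)_+=o(\epsilon)$.*

*Proof.* Write $\Delta_{jk}=\Delta(\boldsymbol\xi^j,\boldsymbol\xi^k)$. Hoeffding's inequality and a union bound give
$$\mathbb E\max_{j\ne k}(\Delta_{jk}-2\sigma^2)^2=O(\epsilon^2).\tag{10}$$

*No single scenario helps much.* Set $d_{jk}=\Delta_{jk}^{l/2}$ for $j\ne k$, and set every $d_{jj}$ equal to the smallest of these numbers. Their range $\omega=\max d_{jk}-\min d_{jk}$ is $O(\epsilon)$ in probability, by (10). Define
$$T(S)=\frac1N\sum_j\min_{k\in S}d_{jk}.$$
This differs from $m^{-l/2}W_l(\mathbb P_0,\mathbb P_S)^l$ by a term that depends on $S$ only through $|S|$. Definition 2 is therefore unchanged if we use $T$. We claim that
$$T(S)-T(S\cup\{o\})\le\omega/M\qquad\text{for every }o\notin S.\tag{11}$$

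In case (a), consider deleting one element of $S$ from $S\cup\{o\}$. Each $j$ is affected by at most one of these $M$ deletions, so some deletion raises $T$ by at most $\omega/M$. The resulting set is no better than $S$, which gives (11).

In case (b), the gain from adding $o$ can only decrease as the set grows. Steps $2,\dots,M$, followed by the addition of $o$, therefore each gain at least the left side of (11). Together they gain at most $\omega$.

*A small set covers most scenarios.* Fix $\eta>0$. Under $(\pi')^m$, the variable $\Delta$ has mean $D'$ and variance at most $1/m=o(\epsilon^2)$. Hence, if $t\to\infty$ slowly enough, the set
$$\mathcal T=\{\Delta\le D'+\eta\epsilon,\ \ r_m\le N/t,\ \ r_m\le Mq_m/t^2\}$$
has probability tending to one.

Put each index $k$ into a set $O$, independently, with probability $\min\{1,Mq_m(\boldsymbol\xi^k)/(tN)\}$. Then $\mathbb E|O|\le M/t$. On $\mathcal T$, this inclusion probability is at least $tr_m/N$.

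Call $j$ *covered* if some $k\in O\setminus\{j\}$ has $\Delta_{jk}\le D'+\eta\epsilon$. Given $\boldsymbol\xi^j=\mathbf u$, each $k\ne j$ covers $j$ independently with probability at least $t\chi(\mathbf u)/N$, where
$$\chi(\mathbf u)=\int\mathbf 1_{\mathcal T}(\mathbf u,\mathbf v)\,r_m(\mathbf u,\mathbf v)\,\nu^m(d\mathbf v)\le1.$$
Since $\mathbb E\chi\to1$, the expected uncovered fraction is at most $\mathbb Ee^{-t\chi/2}\to0$.

*Combining the two.* Suppose $j$ is dropped and covered, but $\Delta_{j,s(j)}>D'+2\eta\epsilon$. Adding a scenario that covers $j$ lowers the term of $j$ in $T$ by at least $c_\eta\epsilon/N$. Here we use that $D'+\eta\epsilon$ stays bounded away from zero and infinity. Summing (11) over $O\setminus S$, the fraction of such $j$ is at most $|O|\omega/(c_\eta\epsilon M)$. This tends to zero in probability.

Thus $\Pr\{\Delta(\mathbf U,\mathbf V)>D'+2\eta\epsilon\}\to0$. By (10) and Cauchy–Schwarz, $\mathbb E(\Delta(\mathbf U,\mathbf V)-D')_+\le2\eta\epsilon+o(\epsilon)$. Let $\eta\to0$. ∎

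### D.2 Proof of Theorem 2

Put $\Psi(\psi)=\epsilon^{-1}\int\psi\,d(\pi-\nu^2)$. Applying (4) to $\epsilon\psi$ and using Lemma 2 gives
$$\Psi(\psi)\le1+\tfrac12\operatorname{Var}_{\nu^2}\psi+o(1),\tag{12}$$
uniformly over functions $\psi$ with a common bound.

The functions $e_1=-h(v)$ and $e_2=z(u)z(v)$ are centered and orthonormal under $\nu^2$. Let $(\alpha_1,\alpha_2)$ be any subsequential limit of the bounded sequence $(\Psi(e_1),\Psi(e_2))$. Taking $\psi=\alpha_1e_1+\alpha_2e_2$ in (12) shows that $\alpha_1^2+\alpha_2^2\le2$.

Next apply (4) to $\epsilon te_2$ with reference law $\nu\otimes\pi_2$. By Lemma 2 and Pinsker's inequality, $\pi_2\to\nu$ in total variation. We obtain $t\alpha_2\le\gamma+t^2/2$ for every $t$, so $\alpha_2^2\le2\gamma$.

Lemma 2 also gives $\pi_1=\nu+o(\epsilon)$ in total variation. Since
$$(u-v)^2=\sigma^2\big[2+\sqrt{\kappa-1}\,(h(u)-e_1)-2e_2\big],$$
along the subsequence we have
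$$\mathbb E\Delta(\mathbf U,\mathbf V)=2\sigma^2-\epsilon\sigma^2\big(\sqrt{\kappa-1}\,\alpha_1+2\alpha_2\big)+o(\epsilon).\tag{13}$$
Subject to our two constraints, the linear form in (13) has the unique maximizer
$$\alpha_1^*=\sqrt{2(1-\gamma_*)},\qquad\alpha_2^*=\sqrt{2\gamma_*}.$$

Let $g=\alpha_1^*e_1+\alpha_2^*e_2$ and fix $\theta\in(0,1)$. Consider the coupling with density $r=1+\theta\epsilon g$. Its first marginal is $\nu$, and $q=1+\theta\epsilon\alpha_1^*e_1$. Taylor expansion and Chebyshev's inequality give, in probability under its $m$-fold product,
$$\frac{\log r_m}{\log N}\to\theta^2,\qquad\frac{\log(r_m/q_m)}{\log N}\to\theta^2\gamma_*.$$
So Lemma 3 applies if $\gamma>0$. It also applies if $\gamma=0$, because then $r=q$ and $M\to\infty$. Here
$$D'=2\sigma^2-\theta\epsilon\sigma^2\big(\sqrt{\kappa-1}\,\alpha_1^*+2\alpha_2^*\big).$$
Comparing with (13) and letting $\theta\to1$ forces $(\alpha_1,\alpha_2)=(\alpha_1^*,\alpha_2^*)$. In particular, $\Psi(g)\to2=\operatorname{Var}_{\nu^2}g$.

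Now take $\psi=g\pm t\phi$ in (12), with $|\phi|\le1$ and $t>0$ fixed. This yields
$$\Big|\Psi(\phi)-\int g\phi\,d\nu^2\Big|\le t/2+o(1),$$
uniformly in $\phi$. Letting $t\to0$ shows that $\pi=(1+\epsilon g)\nu^2+o(\epsilon)$ in total variation. Taking marginals and using (9) proves the expansion of $\bar\nu$. Formula (2) follows from $\int z^2h\,d\nu=\sqrt{\kappa-1}$. ∎

### D.3 Proof of Proposition 2

In this subsection, $\pi$ is a generic coupling with first marginal $\nu$, and $\ell(\pi)=\int(u-v)^2d\pi$. For $\beta>0$ and a law $Q$ on $[0,1]$, put
$$Z_Q(u)=\int e^{-\beta(u-v)^2}Q(dv),\qquad\Phi(Q)=-\int\log Z_Q\,d\nu,\qquad k_Q(v)=\int\frac{e^{-\beta(u-v)^2}}{Z_Q(u)}\,\nu(du).$$
The function $k_Q$ is positive and real-analytic on $\mathbb R$, and it vanishes at infinity. Its level sets in $[0,1]$ are therefore finite. This observation comes from rate-distortion theory (Rose 1994).

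*The problem without the constraint on $\mathcal I$.* As $\beta\to\infty$, the law $\pi^\beta$ concentrates on the diagonal, so $\mathcal K(\pi^\beta)\to\infty$ by lower semicontinuity. By continuity, some $\beta>0$ has $\mathcal K(\pi^\beta)=\rho$. The identity
$$\mathcal K(\pi)+\beta\ell(\pi)=\operatorname{KL}(\pi\|\pi^\beta)+\Phi(\nu)$$
shows that $\pi^\beta$ uniquely minimizes $\ell$ subject to $\mathcal K\le\rho$. It is not a product law, so $R_c>0$. Its second marginal has the nonconstant density $k_\nu$ relative to $\nu$, so $R_c<\rho$.

*Every minimizer of (3) has $\mathcal K=\rho$.* Minimizers exist by compactness and lower semicontinuity. Suppose a minimizer $\pi$ has $\mathcal K(\pi)<\rho$. By convexity, it minimizes $\ell$ subject only to $\mathcal I\le R$ and $\mathcal K<\infty$. Its marginal $Q=\pi_2$ is atomless.

If $R=0$, then $\ell(\pi)=\sigma^2+\int(v-\mu)^2dQ$. Concentrating $Q$ closer to $\mu$ improves this, which is a contradiction.

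If $R>0$, the law $\nu^2$ is a Slater point. So $\pi$ minimizes $\ell+\zeta\mathcal I$ over $\{\mathcal K<\infty\}$ for some $\zeta\ge0$. We have $\zeta>0$, because the infimum of $\ell$ on this set is zero and is not attained. For the rest of this step, define $Z$, $\Phi$ and $k$ with parameter $1/\zeta$.

Inequality (4), applied conditionally on $u$, gives $\ell(\pi)/\zeta+\mathcal I(\pi)\ge\Phi(Q)$. Conversely, let $\operatorname{KL}(Q'\|\nu)<\infty$. The coupling $\pi'$ with density $e^{-(u-v)^2/\zeta}/Z_{Q'}(u)$ relative to $\nu\otimes Q'$ has finite $\mathcal K$, and
$$\ell(\pi')/\zeta+\mathcal I(\pi')\le\ell(\pi')/\zeta+\operatorname{KL}(\pi'\|\nu\otimes Q')=\Phi(Q').$$
Hence $Q$ minimizes $\Phi$ among such $Q'$. Differentiating along $(1+t\phi)Q$, for bounded $\phi$ with $\int\phi\,dQ=0$, shows that $k_Q$ is constant $Q$-almost surely. This contradicts the finiteness of its level sets.

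Uniqueness now follows from strict convexity of $\mathcal K$. If $R\ge R_c$, then $\pi^\beta$ is feasible and equals $\pi^*$. If $R<R_c$, then $\mathcal I(\pi^*)=R$, since otherwise a small step toward $\pi^\beta$ would be feasible and better. ∎

### D.4 Proof of Theorem 3

**Part (i).** By Lemma 2 and lower semicontinuity, every weak limit of the store average $\pi$ is feasible in (3).

For $\theta\in(0,1)$, let $\pi'=\theta\pi^*+(1-\theta)\nu^2$. Then $\mathcal K(\pi')\le\theta\rho$ and $\mathcal I(\pi')\le\theta R$. The law of large numbers verifies the hypotheses of Lemma 3; when $R=0$, we also use that $r=q$. Letting $\theta\to1$ gives $\mathbb E(\Delta(\mathbf U,\mathbf V)-D)_+\to0$.

Every weak limit is therefore optimal, so $\pi\to\pi^*$. It follows that $\mathbb E\Delta(\mathbf U,\mathbf V)\to D$, and hence that $\Delta(\mathbf U,\mathbf V)\to D$ in mean. Both claims follow from (9) and
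$$m^{-l/2}W_l(\mathbb P_0,\mathbb P_S)^l=\frac nN\,\mathbb E\big[\Delta(\mathbf U,\mathbf V)^{l/2}\mid\text{sample}\big].$$

**Part (ii).** *Step 1: two dropped scenarios rarely share a representative.* Given the sample, draw an independent copy $J'$ of $J$, and put $\mathbf U'=\boldsymbol\xi^{J'}$. Let $E=\{J\ne J',\ s(J)=s(J')\}$. Suppose that $\Pr(E)\to\alpha>0$ along a subsequence.

Conditional on $E$, the pair $(\mathbf U,\mathbf V)$ still has density $O(N)$. The same holds conditional on the complement if $\alpha<1$. By (5), limits of these conditional store averages satisfy $\mathcal K\le\rho$. Their mixture is $\pi^*$, which has $\mathcal K=\rho$. By strict convexity, the store average conditional on $E$ tends to $\pi^*$. By symmetry, the same holds for $(\mathbf U',\mathbf V)$.

Summing over three distinct indices as in Lemma 2, the triple $(\mathbf U,\mathbf U',\mathbf V)$ has density at most $N^3/(n^2\Pr(E))=O(N)$ conditional on $E$. Let $\tau$ be a limit of its store average. Then (5), the chain rule and superadditivity give
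$$\rho\ge\operatorname{KL}(\tau\|\nu^3)\ge\operatorname{KL}(\nu^*\|\nu)+2\mathcal I(\pi^*)=\rho+\min\{R,R_c\}.$$
This is impossible because $R>0$. Thus $\Pr(E)\to0$.

*Step 2: finitely many pairs are nearly independent.* Fix $k$ and draw $k$ conditionally independent copies $(\mathbf U^t,\mathbf V^t)$. By Step 1, their $2k$ indices are distinct with probability tending to one. Conditional on this event, their joint law $\Pi$ has density $O(N^k)$.

Let $\hat\pi$ be the average of the $km$ coordinate-pair marginals of $\Pi$. Then $\hat\pi\to\pi^*$, and lower semicontinuity gives
$$\operatorname{KL}(\Pi\|\hat\pi^{km})=\operatorname{KL}(\Pi\|\nu^{2km})-km\,\mathcal K(\hat\pi)=o(m).$$
Apply the coupling inequality, and then couple $\hat\pi$ with $\pi^*$ at each coordinate. This couples the $k$ pairs with $k$ independent draws from $(\pi^*)^m$, at expected $\ell_1$ distance $o(m)$.

*Step 3: uniformity in $\mathbf x$.* Put $\phi_{\mathbf x}(\mathbf u,\mathbf v)=(f_m(\mathbf x,\mathbf v)-f_m(\mathbf x,\mathbf u))/m$, and let $\bar\phi_{\mathbf x}$ be its mean under $(\pi^*)^m$. By Jensen's inequality,
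$$\mathbb E\sup_{\mathbf x}\Big|\mathbb E[\phi_{\mathbf x}(\mathbf U,\mathbf V)\mid\text{sample}]-\bar\phi_{\mathbf x}\Big|\le\mathbb E\sup_{\mathbf x}\Big|\frac1k\sum_{t=1}^k\phi_{\mathbf x}(\mathbf U^t,\mathbf V^t)-\bar\phi_{\mathbf x}\Big|.$$

By Step 2, we may replace the pairs by independent draws at a cost of $o(1)$. For fixed $\mathbf x$, the average then depends on $km$ independent coordinate pairs, each of which can change it by at most $2/(km)$. McDiarmid's inequality and a union bound over a grid of mesh $\eta\in(0,1)$ in $[0,1]^m$ bound the right side by
$$C\sqrt{\log(2/\eta)/k}+4\eta+o(1).$$
Let $m\to\infty$, then $k\to\infty$, and then $\eta\to0$.

The same estimate for the $N$ independent scenarios shows that $m^{-1}\mathbb E\sup_{\mathbf x}|\mathbb E_{\mathbb P_0}f_m-\mathbb E_{\nu^m}f_m|\to0$. Identity (9) completes the proof. ∎

### D.5 Proof of Theorem 4

**Part (i).** The second inequality follows from $\log(eN/M)\le\log N$ when $M\ge3$, and from $1/m\le2/M$ when $M\le2$.

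For the first, put $e=\frac1m\sum_i\tilde F_i-F$ and $g=G-F$. Let $e_\perp$ be the component of $e$ orthogonal to $g$. If $e\ne g$, the line through $e$ and $g$ has distance $\|e_\perp\|\|g\|/\|e-g\|$ from the origin, and $\|e-g\|\le1$. If $e=g$, then $e_\perp=0$. By (1) and Jensen's inequality,
$$\mathbb E\min_\lambda\operatorname{Reg}(\mathbb P_S,\lambda)\ge\frac B2\,\|(\mathbb Ee)_\perp\|^2.\tag{14}$$

Under Assumption 2, Theorems 2 and 3(i) show that $\mathbb Ee/\epsilon$ converges in $L^2$ to a nonzero continuous function. This limit is a multiple of $t\mapsto\int_0^th\,d\nu$ if $\rho=0$, and of $F^*-F$ if $\rho>0$. It is not a multiple of $g$, which jumps at $\mu$. So the right side of (14) is eventually at least a positive constant times $\epsilon^2$.

Now suppose the claim fails. Then there is a sequence of instances along which the left side of (14) is $o(1/M+\epsilon^2)$. If $M\epsilon^2$ is bounded along a subsequence, so is $\Lambda$, and Theorem 1(i) gives a contradiction. Otherwise $M\epsilon^2\to\infty$. Since $\epsilon^2\le\bar\rho$, we then have $M,N,m\to\infty$. A subsequence satisfies Assumption 2, and the preceding paragraph gives a contradiction.

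**Part (ii).** Apply Theorem 3(ii) to $f_m=\sum_i(x_i-\frac12)\varphi(\xi_i)$, where $\varphi$ is 1-Lipschitz and $|\varphi|\le1$. With $F_p=pF+(1-p)F^*$, this gives
$$\frac1m\sum_i\mathbb E\Big|\int\varphi\,d(\tilde F_i-F_p)\Big|\to0.$$
These test functions form a compact set in the uniform norm, so the supremum over $\varphi$ may be placed inside the expectation. That supremum equals $\int_0^1|\tilde F_i-F_p|$, which is at least $\|\tilde F_i-F_p\|^2$. Substituting in (1) proves the claim. ∎
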